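# Learning DNF by Evaluating Inclusion-Exclusion Formulae on the Unit Circle

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In Valiant's Probably Approximately Correct (PAC) model [17], a learner receives independent examples $(x,f(x))$ of an unknown concept $f:X\to Y$. The instances come from a distribution about which nothing is assumed, and the learner must predict $f$ on a fresh instance from that distribution. Here $X=\{0,1\}^n$, $Y=\{0,1\}$, and $f$ is an $s$-term DNF formula, that is, a disjunction of $s$ conjunctions of literals. The *size* of a conjunction is its number of literals. The constant $1$ is the conjunction of size zero.

Bshouty [2] learned polynomial-size DNF in time $2^{\tilde O(\sqrt n)}$. Tarui and Tsukiji [16] obtained such a bound by boosting a *naive search*, which tries conjunctions in order of size. Their main theorem says that, under every distribution, some conjunction of size $O(\sqrt n\log s)$ agrees with $f$ with a probability that differs from $1/2$ by at least $2^{-O(\sqrt n\log n\log s)}$. Klivans and Servedio [9] later reduced the learning time to $2^{\tilde O(n^{1/3})}$ with a different algorithm. The purpose of this paper is to give a simpler proof of the theorem of Tarui and Tsukiji.

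The earlier proofs known to us construct a low-degree polynomial that approximates a term, and then bound its coefficients. In [16] both steps rest on the approximate inclusion-exclusion theorem of Linial and Nisan [10], which comes from Chebyshev polynomials. The shortest such route that we know uses the construction in [9]. One rescales a Chebyshev polynomial, applies its growth estimate, raises it to a power of order $\log s$, and bounds the coefficients of the result before averaging over its monomials.

Our proof constructs no approximating polynomial, so all of these steps disappear. We write the *exact* inclusion-exclusion formula as the value at $0$ of a generating function, and evaluate that function at a point near $1$ instead. There the long intersections have small coefficients automatically. The only analytic fact needed is that the constant term of a polynomial is its average over the unit circle. The whole proof consists of Lemma 3.1 and its application to one term of $f$.

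The device that finds the point near $1$ is borrowed. It is the product of rotations used by Nazarov and Peres [12, Lemma 3.1], in work on trace reconstruction, to prove a weak form of an inequality of Borwein and Erdélyi [1]. The latter paper also relates zeros of high order at $1$ to smallness on a short arc. Comparing a generating function at $0$ and near $1$ is central to population recovery as well [5, 11, 13]. Our contribution is to substitute this device for polynomial approximation, with a weighting that extracts both the size and the accuracy of a conjunction from one inequality.

The positive results are the following. Logarithms are to base $2$.

**Theorem 1.1.** Let $f$ be an $s$-term DNF formula, and put $K=13\sqrt{n\log(4s)}$. Under every distribution over $X$, some conjunction $h$ of size at most $K$ satisfies
$$|\mathrm{Prob}_x\{f(x)=h(x)\}-1/2|\ \ge\ 2^{-K-1}.$$

**Theorem 1.2.** For $n,s\ge2$, naive search with boosting PAC learns $s$-term DNF in time
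$$2^{O(\sqrt{n\log s}\,\log n)}\cdot\mathrm{poly}(1/\varepsilon,\log(1/\delta)).$$
For polynomial $s$ and fixed $\varepsilon,\delta$, this is $2^{O(\sqrt n(\log n)^{3/2})}$.

Since $K=O(\sqrt{n\log s})$ for $s\ge 2$, these statements contain Theorems 1.1 and 1.2 of [16], with better bounds. The better bounds can also be deduced from the known degree and weight of small-error approximations to AND [3, 8]. A recent derivation of those estimates, by a product of Chebyshev polynomials and Lagrange interpolation, is [7, Lemma 5.1]. In our proof the improvement requires only the right choice of one integer.

For completeness we also prove the negative result of [16].

**Theorem 1.3.** Let $f$ be a conjunction of literals on $m\ge1$ distinct variables, let $0\le\varepsilon\le1/2$, and put $k=\lfloor\sqrt{\varepsilon m/5}\rfloor$. There is a distribution over $X\times Y$ under which $\mathrm{Prob}\{f(x)=y\}\ge1-\varepsilon$, whereas $\mathrm{Prob}\{h(x)=y\}=1/2$ for every Boolean function $h$ of at most $k$ variables.

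For $m=\Theta(n)$ this is Theorem 1.3 of [16]. Its proof in Section 5 uses a known construction, and we claim no novelty there.

## 2. Learning Framework

This section is needed only for Theorem 1.2. The *accuracy* of a hypothesis $h$ is $\mathrm{Prob}_x\{h(x)=f(x)\}$. The learner is given $n$, $s$ and the parameters below.

**Definition 2.1.** An algorithm *PAC learns* a class $C$ if the following holds for all $f\in C$, all distributions over $X$ and all $0<\varepsilon,\delta\le1/2$. From random examples of $f$, with probability at least $1-\delta$, it produces a hypothesis of accuracy at least $1-\varepsilon$.

**Theorem 2.2.** (Schapire [14], Freund [6]) Suppose that, for every $f\in C$ and every distribution, an algorithm runs in time $t$ and with probability at least $3/4$ produces a hypothesis of accuracy at least $1/2+\gamma$ that can be evaluated in time $t$. Then $C$ is PAC learnable in time polynomial in $t$, $n$, $1/\gamma$, $1/\varepsilon$ and $\log(1/\delta)$.

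## 3. Evaluating Inclusion-Exclusion Formulae

Let $u_1,\dots,u_m\in\{0,1\}$ and $\sigma\in\{-1,1\}$ be arbitrary random variables on a finite probability space. For $S\subseteq\{1,\dots,m\}$ put $u_S=\prod_{i\in S}u_i$. Since $z^{u_i}=1+(z-1)u_i$, we have the polynomial identity
$$P(z)\ :=\ \mathrm E\big[\sigma z^{u_1+\cdots+u_m}\big]\ =\ \sum_S (z-1)^{|S|}\,\mathrm E[\sigma u_S]. \tag{1}$$
At $z=0$ this is the inclusion-exclusion formula for $\mathrm E[\sigma\prod_i(1-u_i)]$.

**Lemma 3.1.** Let $a=|\mathrm E[\sigma\prod_i(1-u_i)]|$. For every integer $L\ge1$, some set $S$ satisfies
$$|\mathrm E[\sigma u_S]|\ \ge\ 2^{|S|}\,a^L\,e^{-2\pi m/L}.$$

**Proof.** We have $|P(0)|=a$, and $|P|\le1$ on the unit circle. Consider the product over the $L$-th roots of unity
$$Q(z)=\prod_{\omega^L=1}P(\omega z).$$
Its average over the unit circle is $Q(0)=P(0)^L$, so $|Q(z_0)|\ge a^L$ at some point $z_0$ of the circle. No factor of $Q(z_0)$ exceeds $1$ in modulus, so every factor has modulus at least $a^L$.

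The $L$ points $\omega z_0$ are equally spaced, so one of them, say $z$, has $|z-1|\le\pi/L$. Put $M=\max_S 2^{-|S|}|\mathrm E[\sigma u_S]|$. Then (1) gives
$$a^L\ \le\ |P(z)|\ \le\ M\sum_S(2\pi/L)^{|S|}\ =\ M(1+2\pi/L)^m\ \le\ Me^{2\pi m/L}.$$
A set attaining $M$ is as required. □

## 4. Learnability of DNF

Fix $f$ and a distribution over $X$, and put $\sigma=2f-1$.

**Definition 4.1.** For a Boolean function $h$, let $\mathrm{cor}(h)=\mathrm{Prob}_x\{f(x)=h(x)\}-1/2$.

Equivalently, $\mathrm{cor}(h)=\frac12\mathrm E[\sigma(2h-1)]$, and therefore
$$\mathrm E[\sigma h]=\mathrm{cor}(h)+\mathrm{cor}(1). \tag{2}$$
As in [16], we pass to a single term of $f$ and use (2) to return to correlations.

**Proof of Theorem 1.1.** If $\mathrm{Prob}\{f=1\}<1/4$, take $h=1$. Otherwise some term $g$ of $f$ holds with probability at least $1/(4s)=2^{-\lambda}$, where $\lambda=\log(4s)$. Write $g=\prod_{i=1}^m(1-u_i)$, where $m\le n$ and the $u_i$ are the negations of its literals. Since $g=1$ implies $\sigma=1$, we have $\mathrm E[\sigma g]\ge2^{-\lambda}$.

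Apply Lemma 3.1 with $L=\lceil\sqrt{n/\lambda}\,\rceil$. As $e^{2\pi}<2^{10}$, it gives a conjunction $u_S$ with
$$1\ \ge\ |\mathrm E[\sigma u_S]|\ \ge\ 2^{|S|-\lambda L-10n/L}. \tag{3}$$
By deleting repeated terms at the outset we may assume $s\le4^n$. Then $\lambda\le4n$, and
$$\lambda L+10n/L\ \le\ \lambda+11\sqrt{n\lambda}\ \le\ 13\sqrt{n\lambda}\ =\ K.$$
Thus (3) shows both $|S|\le K$ and $|\mathrm E[\sigma u_S]|\ge2^{-K}$. By (2), either $h=u_S$ or $h=1$ satisfies $|\mathrm{cor}(h)|\ge2^{-K-1}$.

□ Theorem 1.1

The passage to a learning algorithm follows [16].

**Proof of Theorem 1.2.** Put $\gamma=2^{-K-1}$. There are at most $N=(2n+1)^K$ conjunctions of size at most $K$. By Hoeffding's inequality and a union bound, $O(\gamma^{-2}\log N)$ examples suffice to estimate all their correlations within $\gamma/4$, with probability at least $3/4$. Suppose that the estimates are this accurate.

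Examine these conjunctions in order of size, and stop at the first $h$ whose estimate has absolute value at least $3\gamma/4$. Theorem 1.1 guarantees that there is one. Output $h$ if the estimate is positive, and its negation otherwise. The output has accuracy at least $1/2+\gamma/2$.

This works under every distribution, in time polynomial in $n$, $N$ and $1/\gamma$, which is $2^{O(K\log n)}$. Theorem 2.2 completes the proof.

□ Theorem 1.2

The search uses its examples only to estimate probabilities, so it is also a statistical query algorithm of tolerance $\gamma/4$.

**Remark 4.2.** It is noted in [16] that the search may instead run over disjunctions, parities, majorities or general symmetric functions. This too follows from Theorem 1.1. For each $j\ge1$, let $\varphi_j:\{0,1\}^j\to\{0,1\}$ be such that the integer
$$c_j=\sum_{v\in\{0,1\}^j}(-1)^{|v|}\varphi_j(v)$$
is nonzero, where $|v|$ is the number of ones in $v$. Parity qualifies. So does each threshold function $[\,|v|\ge t\,]$ with $1\le t\le j$, for which $c_j=(-1)^t\binom{j-1}{t-1}$.

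Let $h$ be given by Theorem 1.1, and write $\chi_T(x)=(-1)^{\sum_{i\in T}x_i}$. Expanding each literal as $(1\pm\chi_{\{i\}})/2$ expresses $2h-1$ as a combination of the $\chi_T$ with $|T|\le K$, whose coefficients have absolute sum at most $3$. Hence $|\mathrm E[\sigma\chi_T]|\ge2\gamma/3$ for one such $T$. If $T$ is empty, then $|\mathrm{cor}(1)|\ge\gamma/3$. Otherwise, with $j=|T|$ and $x_T=(x_i)_{i\in T}$,
$$\sum_{v\in\{0,1\}^j}(-1)^{|v|}\,\mathrm{cor}\big(\varphi_j(x_T\oplus v)\big)=c_j\,\mathrm E[\sigma\chi_T].$$
So a constant, or some $\varphi_j$ applied to $j\le K$ literals, has absolute correlation at least $2^{-O(K)}$. The proof of Theorem 1.2 then applies to a search over these functions.

## 5. Unlearnability by Short Hypotheses

We use weights supported on multiples of squares. They go back to Špalek [15] and to Bun and Thaler [4]. Their binomial form, and the verification of (4) by finite differences, appear in the work of Gao and Gao [7, Proposition 4.1].

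**Proof of Theorem 1.3.** If $k=0$, take a fair bit $y$ and any $x$ with $f(x)=y$. Otherwise $\varepsilon>0$. Put $c=\lceil4/\varepsilon\rceil+1\le5/\varepsilon$, so that $ck^2\le m$, and define
$$w_j=\frac{(-1)^j}{1-cj^2}\binom{2k}{k+j}\quad(-k\le j\le k),\qquad W=\sum_j|w_j|.$$
If $p$ is a polynomial of degree at most $k$, then $(p(cj^2)-p(1))/(1-cj^2)$ is a polynomial in $j$ of degree less than $2k$. Its finite difference of order $2k$ vanishes, that is,
$$\sum_j w_j\big(p(cj^2)-p(1)\big)=0. \tag{4}$$

Draw $j$ with probability $|w_j|/W$, and draw an independent fair bit $y$. Set $d=cj^2$ if $2y-1$ is the sign of $w_j$, and set $d=1$ otherwise. Finally, draw $x$ uniformly from the points that falsify exactly $d$ literals of $f$.

Since $w_0>0$, the choice $j=0$ gives $d=1-y$, and hence $f(x)=y$. The central binomial coefficient is the largest, so
$$\mathrm{Prob}\{f(x)\ne y\}\ \le\ \sum_{j\ne0}\frac{|w_j|}{w_0}\ \le\ \frac2{c-1}\sum_{j\ge1}\frac1{j^2}\ \le\ \frac4{c-1}\ \le\ \varepsilon.$$

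Now let $h$ depend on at most $k$ variables. Write it as a multilinear polynomial of degree at most $k$ in the negated literals $u_1,\dots,u_m$ of $f$ and the variables outside $f$. Given $d$, the outside variables are fair bits, independent of each other and of the $u_i$, and
$$\mathrm E[u_S\mid d]=\binom d{|S|}\Big/\binom m{|S|}.$$
Thus $\mathrm E[h\mid d]=p(d)$ for a polynomial $p$ of degree at most $k$. By (4),
$$\mathrm E[(2y-1)h(x)]=\frac1{2W}\sum_jw_j\big(p(cj^2)-p(1)\big)=0.$$
Consequently $\mathrm{Prob}\{h(x)=y\}=\mathrm E[(2y-1)h(x)]+\mathrm{Prob}\{y=0\}=1/2$.

□ Theorem 1.3
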